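\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\LTLX}{\ensuremath{\mathrm{LTL}_{-\mathsf X}}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Mon}{\mathcal{M}}

\begin{document}

\title{Assume-Guarantee Decomposition of Strategic Objectives: A Dichotomy for Obligations and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Assume-Guarantee Decomposition of Strategic Objectives}
\institute{}
\maketitle

\begin{abstract}
Assume-guarantee verification of a coalition's ability begins by splitting its objective into local goals. We ask when this step can be automated without losing any proofs, for fairly scheduled asynchronous agents with perfect recall. We classify stutter-invariant $\omega$-regular objectives, each taken with all the instances obtained by substituting global state predicates for its atoms. For obligations, i.e., Boolean combinations of safety properties, we prove a dichotomy with a decidable criterion. In one case, every instance has a computable finite set of decompositions that subsumes all others, and the existence of an assume-guarantee proof is decidable on every architecture. In the other, provability and model checking are both undecidable for a fixed instance and two agents that never communicate. The same alternative holds for all objectives with an idle letter. Without an idle letter, no effective classification exists for recurrence or for persistence objectives.
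\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

The requirements on a multi-agent system usually concern several agents at once: robots should not collide, or should all keep their energy until a package arrives. Compositional methods, on the other hand, verify the agents one at a time. A global requirement must therefore be translated into local ones before such a method can start.

\para{Decomposition of strategic objectives.}
The formula $\coop{C}\varphi$ of $\mathrm{ATL}^*$~\cite{AHK} says that coalition $C$ can enforce $\varphi$. Mikulski, Jamroga and Kurpiewski~\cite{MJK} proposed an assume-guarantee rule that derives $\coop{C}\bigwedge_i\psi_i$ from abilities of single agents to enforce local goals $\psi_i$. Its premises are decidable even for agents with imperfect information and perfect recall. The user must supply the assumptions, and also local goals that together imply $\varphi$. The authors identify these two tasks as the main difficulty of the method.

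Once the local goals are fixed, finding assumptions is only a matter of efficiency, since an agent's neighborhood can serve as its own assumption. The choice of local goals is a different matter. There are infinitely many candidates, and weakening one agent's goal may force us to strengthen another's. If several attempts have failed, the user cannot tell whether a further one would succeed.

\para{Contribution.}
We treat an objective, such as $\G p$ or $p\U q$, as a template whose atoms may be replaced by arbitrary predicates on global states. All objectives are stutter-invariant and $\omega$-regular, and scheduling is fair. We identify two opposite kinds of objectives.

For a \emph{tame} objective, every instance has a computable finite \emph{basis} of decompositions, which does not depend on the transitions of the modules. If any decomposition yields a proof, then a member of the basis does. Hence provability is decidable on all architectures. For a \emph{wild} objective, some instance has no finite basis, and both provability and truth are undecidable for two agents without input variables. We prove the following.
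\begin{enumerate}
\item Every obligation is tame or wild. It is wild exactly when it has a certain finite pattern, called a \emph{gate}, and this is decidable (Theorem~\ref{t:main}).
\item Every objective with an idle letter is tame or wild. It is tame exactly when it is closed under subsequences (Theorem~\ref{t:idle}). This settles the usual liveness objectives.
\item There are computable families of recurrence formulas and of persistence formulas in which each member is tame or wild, but it is undecidable which (Theorem~\ref{t:limit}). So the obligations are the largest class of the temporal hierarchy~\cite{MP} on which tameness is decidable.
\end{enumerate}
In particular, one fixed reachability formula $\coop{1,2}\F p$ is undecidable for two non-communicating agents. For non-communicating agents we also obtain a composition theorem for nested strategic operators over the tame objectives of items 1 and~2.

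\para{Structure of the paper.}
Section~\ref{s:models} presents the models and the rule. Section~\ref{s:dec} introduces bases and gates, and states the dichotomy. Its two halves are proved in Sections~\ref{s:tame} and~\ref{s:wild}. Section~\ref{s:beyond} goes beyond obligations, Section~\ref{s:case} gives applications, and Section~\ref{s:concl} concludes.

\para{Related Work.}
Our framework is that of~\cite{MJK}, which builds on~\cite{LSWW}. Sufficient conditions for splitting a synthesis specification are given in~\cite{FGP}. The correctness of given local properties or contracts is studied in~\cite{BT,KHH}. We are concerned with the search through all decompositions.

Coalition ability with perfect recall is undecidable in general~\cite{DT,PR}. The decidability boundaries of~\cite{FS,MT,SF} classify architectures. In particular, asynchronous synthesis from arbitrary temporal specifications is undecidable with two unknown processes~\cite{SF}. Here we classify individual objectives. Our reductions borrow from this literature the idea of questioning two agents separately about adjacent parts of a computation.

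The closest results concern asynchronous products without strategies. Rabinovich~\cite{Rab} proved a composition theorem for modal logic with $\mathsf{EF}$ and showed that it fails for $\mathsf{EG}$. W\"ohrle and Thomas~\cite{WT} extended it to first-order logic with reachability and showed that it fails for regular path constraints. The size of such decompositions is studied in~\cite{GL}. Kahlon and Gupta~\cite{KG} classified sets of temporal operators by the decidability of model checking for products of pushdown systems. These works treat particular operators or fragments, and do not give a criterion for a single objective.

Related closure properties of regular languages under commutation appear in~\cite{BMT,CGP}. The use of schedules with few context switches goes back to Hashiguchi's rank~\cite{Has} and to context-bounded analysis~\cite{QR}. Deformation of schedules is the basic idea of directed homotopy~\cite{FGHMR}, and our corridors resemble paths in the free-space diagrams of~\cite{AG}.

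%=====================================================================
\section{Models, Abilities, and Assumptions}\label{s:models}
%=====================================================================

\subsection{Modules and Strategies}

All variables range over finite domains. Two words are \emph{stutter-equivalent} if they differ only in the finite, positive number of times that letters are repeated.

\begin{definition}[Agent~\cite{MJK}]
A \emph{module} $M=(X,I,Q,T,\lambda,q_0)$ has state variables $X$, input variables $I$, a finite set $Q$ of states with initial state $q_0$, a labeling $\lambda$ of states by valuations of $X$, and a set $T$ of transitions guarded by valuations of $I$. An \emph{agent} is a module with a \emph{repertoire}, which offers at each state a nonempty family of \emph{choices}. Each choice is a nonempty set of outgoing transitions.
\end{definition}

A \emph{system} $\Sys$ consists of agents $M_1,\dots,M_n$ with disjoint sets of state variables. The inputs of an agent are state variables of other agents. The system is \emph{input-free} if no agent has inputs. We write $\Gamma_i$ for the set of valuations of the state variables of agent $i$, and $\Gamma=\Gamma_1\times\dots\times\Gamma_n$. An agent \emph{shows} the valuation of its current state.

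A (perfect recall) \emph{strategy} assigns an available choice to each finite sequence of local states, and is invariant under stuttering. In every step of a \emph{trace}, an arbitrary set of agents is scheduled, and these agents move simultaneously. Each takes an enabled transition from its current choice, or stays where it is if there is none. An agent without a strategy may take any enabled transition. Every agent must be scheduled infinitely often. This fairness condition replaces the global progress condition of~\cite{MJK}, so that a distant module cannot defeat a local goal by monopolizing the scheduler. Traces of a subset of the agents are defined in the same way, with all other variables changing arbitrarily.

For $\varphi\subseteq\Gamma^\omega$, we write $\Sys\models\coop{C}\varphi$ if the members of $C$ have strategies under which the word shown along every trace is in $\varphi$.

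\subsection{The Assume-Guarantee Rule}

A \emph{local goal} of agent $i$ is a stutter-invariant $\omega$-regular set $\psi_i\subseteq\Gamma_i^\omega$. An \emph{assumption} $A_i$ is an $\omega$-regular set of words over the valuations of the state and input variables of $i$. Thus we identify a B\"uchi assumption with its language.

Two agents are adjacent if one reads a variable of the other. Let $\Comp^i_k$ consist of the agents other than $i$ within distance $k$ of $i$. We write $\Comp^i_k\models A_i$ if all its traces satisfy $A_i$. We write $M_i|A_i\models\coop{C\cap\{i\}}\psi_i$ if $\psi_i$ holds on all traces of $M_i$ that satisfy $A_i$, under some strategy when $i\in C$. The rule is
\[
\mathbf{R_k}\qquad
\frac{\forall i\;\; M_i|A_i\models\coop{C\cap\{i\}}\psi_i\qquad
\forall i\;\;\Comp^i_k\models A_i\qquad
\psi_1\wedge\dots\wedge\psi_n\subseteq\varphi}
{\Sys\models\coop{C}\varphi}.
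\]
Here $\psi_1\wedge\dots\wedge\psi_n$ is the set of words in $\Gamma^\omega$ whose projections lie in the respective $\psi_i$. The scheme of~\cite{MJK} is the case where $\varphi=\bigwedge_i\psi_i$ and the goals of non-members are trivial. Our third premise records the step that is left to the user there.

The rule is sound, because a trace of $\Sys$ is also a trace of $\Comp^i_k$ and of $M_i$. Given $\Sys$, $C$ and $k$, we call $\coop{C}\varphi$ \emph{provable} if some local goals and assumptions satisfy the premises.

\begin{lemma}\label{l:single}
Given $\Sys$, $C$, $k$, $i$ and $\psi_i$, it is decidable whether some $A_i$ satisfies the first two premises for agent $i$.
\end{lemma}
\begin{proof}
The projection of the traces of $\Comp^i_k$ is $\omega$-regular, and it is the least assumption that satisfies the second premise. So it suffices to check the first premise for this assumption. For $i\notin C$ that is a language inclusion. For $i\in C$, a strategy labels the tree of stutter-free local histories with choices. The labeled branches produced by traces that satisfy $A_i$ and violate $\psi_i$ form a computable regular set of finite and infinite words. The existence of a labeling without such a branch is decidable by Rabin's theorem~\cite{Rabin}.\qed
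\end{proof}

%=====================================================================
\section{Decompositions and Gates}\label{s:dec}
%=====================================================================

\subsection{Tame and Wild Objectives}

An \emph{objective} is a stutter-invariant $\omega$-regular language $\gamma\subseteq\Sigma^\omega$. Every formula of \LTLX, i.e., LTL without the next operator, defines one. A map $\ell:\Gamma\to\Sigma$ gives the \emph{instance} $\gamma[\ell]=\{w\in\Gamma^\omega:\ell(w)\in\gamma\}$. For a formula, this amounts to replacing its atoms by global state predicates.

A \emph{box} is a set $\psi_1\wedge\dots\wedge\psi_n$ given by local goals. Boxes are Cartesian products, so their finite unions form a Boolean algebra.

\begin{definition}[Basis]
A \emph{decomposition} of $\varphi$ is a box contained in $\varphi$. A \emph{basis} of $\varphi$ is a finite set of decompositions such that every decomposition is contained in one of them.
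\end{definition}

A \emph{rescheduling} of a word $w$ over $\Gamma$ is a word whose projections are stutter-equivalent to those of $w$. Let $\Bad(\varphi)$ be the set of infinite words that have a rescheduling outside $\varphi$. Boxes are closed under rescheduling, so a box is a decomposition iff it is disjoint from $\Bad(\varphi)$.

\begin{example}
Let $t_i$ say that train $i$ is in the tunnel, and let $\varphi=\G\neg(t_1\wedge t_2)$. Then $\Bad(\varphi)=\F t_1\wedge\F t_2$, and the boxes $\G\neg t_1\wedge\top$ and $\top\wedge\G\neg t_2$ form a basis. So $\mathbf{R_k}$ can prove $\varphi$ only by keeping one of the trains out forever.
\end{example}

\begin{definition}[Tame, wild]
An objective $\gamma$ is \emph{tame} if, for every $n$ and $\ell$, the set $\Bad(\gamma[\ell])$ is a finite union of boxes, computable from $\ell$.

It is \emph{wild} if it has a two-agent instance $\varphi$ for which no algorithm separates the following sets of input-free systems: those where $\coop{1,2}\varphi$ is provable with \LTLX{} local goals and trivial assumptions, and those where $\coop{1,2}\varphi$ is false.
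\end{definition}

\begin{proposition}\label{p:conseq}
If $\gamma$ is tame, then for every instance $\varphi$:
\begin{enumerate}
\item[(a)] $\varphi$ has a basis, and one can be computed;
\item[(b)] provability of $\coop{C}\varphi$ is decidable over all systems;
\item[(c)] over input-free systems, truth of $\coop{C}\varphi$ coincides with provability, and so is decidable.
\end{enumerate}
If $\gamma$ is wild, then some instance has no basis, and both its provability and its truth are undecidable over input-free systems of two agents.
\end{proposition}
\begin{proof}
Let $\Bad(\varphi)=\bigcup_{j=1}^r P_{1j}\wedge\dots\wedge P_{nj}$. For $f:\{1,\dots,r\}\to\{1,\dots,n\}$, let $\psi^f_i$ be the complement of $\bigcup_{f(j)=i}P_{ij}$. The box $\bigwedge_i\psi_i^f$ is a decomposition. Now let $L_1,\dots,L_n$ be any languages whose product is disjoint from $\Bad(\varphi)$. For each $j$ there is $i=f(j)$ with $L_i\cap P_{ij}=\varnothing$. Hence $L_i\subseteq\psi_i^f$ for all $i$. This proves (a). Weakening the local goals preserves the first premise, so (b) follows from Lemma~\ref{l:single}.

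For (c), fix winning strategies in an input-free system, and let $L_i$ be the stutter closure of the set of words that agent $i$ can show. The agents can be scheduled independently, so every word in the product of the $L_i$ is stutter-equivalent to the word of a trace. The product is thus contained in $\varphi$ and closed under rescheduling, hence disjoint from $\Bad(\varphi)$. So the same strategies achieve the goals $\psi_i^f$ for some $f$.

For wild $\gamma$, a decision procedure for provability or for truth would separate the two sets in the definition. A basis would give such a procedure by Lemma~\ref{l:single}. (The box used in a proof is nonempty, so its inclusion in a member of the basis holds componentwise.)\qed
\end{proof}

\subsection{The Dichotomy}

An objective is an \emph{obligation} if it is a Boolean combination of safety properties. Equivalently, it is recognized by a deterministic B\"uchi automaton in which every strongly connected component is entirely accepting or entirely rejecting~\cite{MP,PP}.

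For any objective $\gamma$, the \emph{finite violations} are the regular, stutter-invariant language
\[
W=\{va:\ v\in\Sigma^*,\ a\in\Sigma,\ va^\omega\notin\gamma\}.
\]
A \emph{pattern} is a nonempty sequence of blocks, each of the form $a$ or $a[c]b$ with $a,b,c\in\Sigma$. Its \emph{variants} are the words obtained by reading each block $a[c]b$, independently, as $acb$ or as $ab$.

\begin{definition}[Gate]
A \emph{gate} of $\gamma$ consists of words $x,y\in\Sigma^*$, a pattern with set of variants $V$, and two variants $u,\bar u\in V$, such that
\[
x\,u^+y\subseteq W\qquad\text{and}\qquad x\,V^*\bar u\,V^*y\cap W=\varnothing .
\]
\end{definition}

Intuitively, the scheduler violates the objective if it produces $u$ every time. If it is forced to produce $\bar u$ once, no other variant makes up for it.

\begin{example}\label{e:gates}
For $\F p$, write $1$ for $p$ and $0$ for $\neg p$. The pattern $0[1]0$ with $u=00$, $\bar u=010$ and empty $x,y$ is a gate. The objective $\G p$ has no gate, since $xuy\in W$ implies $xu\bar uy\in W$.

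Now require that a signal changes only in the cyclic order red, green, amber, and turns green at least twice. In a gate, both $acb$ and $ab$ would respect the order for each block $a[c]b$. This forces $c\in\{a,b\}$, so $u$ and $\bar u$ would be stutter-equivalent, which is impossible. This obligation therefore has no gate, although it contains a reachability requirement and is not closed under subsequences.
\end{example}

\begin{theorem}\label{t:main}
An obligation without a gate is tame, and an obligation with a gate is wild. It is decidable which case holds. If the obligation is given in \LTLX{} and has no gate, the bases can be written in \LTLX.
\end{theorem}

Let $h:\Sigma^*\to\Mon$ be the syntactic morphism of $W$. We call $h(v)$ the \emph{value} of $v$, and write $m\in W$ for $m\in h(W)$. Whether we have a gate depends only on $h(x)$, $h(y)$ and the triple $(h(u),h(\bar u),h(V))$. These triples form the subsemigroup of $\Mon\times\Mon\times2^{\Mon}$ generated by the triples of single blocks. So the existence of a gate is decidable. The remaining claims are Propositions~\ref{p:tame} and~\ref{p:wild}.

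%=====================================================================
\section{Decomposing Obligations without Gates}\label{s:tame}
%=====================================================================

In this section $\gamma$ has no gate. We show that every violation can be rescheduled into a form that the agents can check separately.

\subsection{Paths and Flips}

Given a finite or infinite word over $\Gamma$, collapse each maximal run of equal letters in its projections to one letter, obtaining $v_1,\dots,v_n$. The \emph{grid} of the word consists of the tuples $p$ of positions in these words, and $p$ is labeled by $\ell(v_1[p_1],\dots,v_n[p_n])$. A \emph{path} is a sequence of points with steps in $\{0,1\}^n\setminus\{0\}$. Up to stuttering, the reschedulings of the word are the paths from the origin that pass every position of every agent.

The value $h(\pi)$ of a finite path is the value of its sequence of labels. Since $h(aa)=h(a)$, values multiply when paths are joined at a common endpoint.

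A \emph{phase} is a path that consists of one step, or in which only one agent moves. A path is \emph{straight} if agent $1$ makes all its moves first, then agent $2$, and so on. A \emph{flip} turns a path into another path by inserting or deleting one inner point.

\begin{lemma}\label{l:flips}
A finite path with at most $d$ phases can be turned by flips into the straight path with the same ends, through paths with at most $nd+3$ phases.
\end{lemma}
\begin{proof}
Splitting the simultaneous steps gives at most $nd$ segments of single agents. Sort them by exchanging adjacent segments. To exchange two segments, move the steps of the first across the second one at a time, starting with the last. Two adjacent steps of different agents are swapped by two flips, which merge them and split them in the other order. During an exchange, the two segments are replaced by at most five phases.\qed
\end{proof}

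A finite semigroup $S$ has a least ideal $J(S)$. For $\kappa\in J(S)$ and $s\in S$, the elements $\kappa$ and $\kappa s\kappa$ lie in a common subgroup~\cite{PP}. So for $S\subseteq\Mon$ and $N=|\Mon|!$,
\begin{equation}\label{eq:group}
\kappa\,(\kappa s\kappa)^N=\kappa .
\end{equation}
Thus the effect of any $s$ can be undone inside $J(S)$. The absence of gates lets us move a violation into that ideal. Call two words \emph{neighbors} if one arises from the other by deleting a letter that is neither first nor last.

\begin{lemma}\label{l:ideal}
Let $P$ be a finite set of nonempty words, connected under the neighbor relation, and let $S$ be the semigroup generated by $h(P)$. Suppose that $e\in h(P)$ is idempotent and $xey\in W$, where $x,y\in\Mon$. Then $x\kappa y\in W$ for some $\kappa\in J(S)$.
\end{lemma}
\begin{proof}
List $P$ as $r_0,r_1,\dots$ so that $h(r_0)=e$ and each later word is a neighbor of an earlier one. Let $S_j$ be generated by $h(r_0),\dots,h(r_j)$. We prove the claim for each $S_j$. It holds for $S_0=\{e\}$.

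Let $\kappa\in J(S_j)$ satisfy $x\kappa y\in W$, and let $z$ be a word with value $\kappa$. Choose a product $t$ of words among $r_0,\dots,r_{j+1}$ with value in $J(S_{j+1})$. Obtain $t'$ by replacing each factor $r_{j+1}$ of this product by its earlier neighbor. Put
\[
u=(zt'z)^N,\qquad \bar u=(ztz)^N .
\]
These are variants of a pattern with one optional letter for each replaced factor. All variants of that pattern have values in $S_{j+1}$. Since $h(t')\in S_j$, equation~\eqref{eq:group} gives $\kappa h(u)=\kappa$, and so $x\kappa\,h(u)^+y\subseteq W$. As there is no gate, $x\kappa my\in W$ for some $m\in h(V^*\bar uV^*)$. Both $m$ and $\kappa m$ belong to $J(S_{j+1})$.\qed
\end{proof}

\subsection{Few Phases Suffice}

We use Simon's factorization forest theorem~\cite{Simon}. It says that every nonempty sequence of elements of a finite semigroup $S$ is the sequence of leaves of a tree of height at most $9|S|$ with the following property. Each inner node is labeled by the product of its children, and either it has two children or all its children carry the same idempotent.

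\begin{lemma}\label{l:phases}
From $|\Mon|$ and $n$ one can compute $K$ with the following property. If a finite path $\pi$ and $y\in\Mon$ satisfy $h(\pi)y\in W$, then the same holds for some path with the same ends and at most $K$ phases.
\end{lemma}
\begin{proof}
Choose such a path $\pi$ with the fewest phases. Cut it into \emph{pieces} of $n+1$ phases and a remainder of at most $n$ phases. For each piece, fix a chain of flips that straightens it, as in Lemma~\ref{l:flips}. The paths in a chain have at most $c=n(n+1)+3$ phases, and the last has at most $n$. Label the piece by its value and the set of values in its chain. This is an element of the semigroup $\Mon\times2^{\Mon}$.

Take a factorization tree for the sequence of pieces, of height at most $D=9|\Mon|2^{|\Mon|}$. Let $d_0=1$ and $d_{j+1}=(2cd_j+2)d_j$. If every node of height $j+1$ has at most $2cd_j+2$ children, for all $j$, then there are at most $d_D$ pieces. In that case $K=(n+1)(d_D+1)$ works.

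Otherwise, take an offending node of least height $j+1$. Its children are consecutive subpaths $\pi_1,\dots,\pi_m$ with $m-2>2cd_j$. Each has at most $d_j$ pieces, and all carry the same idempotent $(e,E)$. In particular, $E$ is a semigroup. Replacing the pieces of any one child independently by members of their chains gives a family of paths that is connected by flips. Its set of values is exactly $E$, and its members have at most $cd_j$ phases.

Let $x$ be the value of the part of $\pi$ before $\pi_1$, and let $y'$ be the value of the part after $\pi_m$, multiplied by $y$. Then $xey'\in W$. By Lemma~\ref{l:ideal}, $x\kappa y'\in W$ for some $\kappa\in J(E)$.

Straighten every piece of $\pi_2,\dots,\pi_{m-1}$. This saves at least $m-2$ phases, and gives this part some value $s\in E$. Replace $\pi_1$ by a path with value $\kappa\kappa$, and $\pi_m$ by one with value $\kappa(\kappa s\kappa)^{N-1}$. This adds at most $2cd_j$ phases. By~\eqref{eq:group}, the three parts together have value $\kappa$. The new path $\pi'$ thus satisfies $h(\pi')y\in W$ and has fewer phases than $\pi$, a contradiction.\qed
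\end{proof}

\subsection{From Paths to Local Goals}

\begin{lemma}\label{l:limit}
Let $\gamma$ be an obligation and $v\in\Sigma^\omega$. If $v\notin\gamma$, then all but finitely many prefixes of $v$ are in $W$. If $v\in\gamma$, then only finitely many are.
\end{lemma}
\begin{proof}
Repeat each letter of $v$ more times than the automaton for $\gamma$ has states. The run on this equivalent word eventually stays in one component. Within each later block of repetitions of a letter $a$, some state recurs. So continuing with $a^\omega$ from that block keeps the run in the same component, and gives the same verdict.\qed
\end{proof}

\begin{proposition}\label{p:tame}
An obligation without a gate is tame. If it is definable in \LTLX, then so are the local goals of the boxes.
\end{proposition}
\begin{proof}
Let $w\in\Gamma^\omega$ violate $\varphi=\gamma[\ell]$. By Ramsey's theorem there are positions $t_0<t_1<\cdots$, all carrying the same letter $g$, such that the factors $w[t_a,t_b]$ with $a<b$ agree on the following data:
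\begin{itemize}
\item their value $e$;
\item the set $S$ of values of their reschedulings;
\item for each $i$, the value $\sigma_i$ of the word obtained by freezing all agents other than $i$ at $g$.
\end{itemize}
Then $e$ and the $\sigma_i$ are idempotent, and $S$ is a semigroup. The straight rescheduling of a factor has value $\sigma=\sigma_1\cdots\sigma_n\in S$. Let $f=\sigma^N$, which is idempotent, and let $x$ be the value of $w[0,t_0]$.

By Lemma~\ref{l:limit}, $xe\in W$. The paths across the grid of $w[t_0,t_1]$ are connected by flips, so Lemma~\ref{l:ideal} gives $\kappa\in J(S)$ with $x\kappa\in W$. Consider an infinite word made of factors with values $x$ and $\kappa$, followed by factors with values $\kappa$, $f$, $\kappa(\kappa f\kappa)^{N-1}$ repeated forever. By~\eqref{eq:group}, it has infinitely many prefixes with value $x\kappa$, and infinitely many with value $x\kappa\kappa f$. Lemma~\ref{l:limit} yields $x\kappa\kappa f\in W$.

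Some rescheduling of $w[0,t_1]$ has value $x\kappa\kappa$. By Lemma~\ref{l:phases}, $w[0,t_1]$ therefore has a rescheduling $\pi$ with at most $K$ phases and $h(\pi)f\in W$.

We record this in a \emph{plan}. A plan lists letters $g^0,\dots,g^r=g$ of $\Gamma$ with $r\le K$, and idempotents $\sigma_1,\dots,\sigma_n$. For each $j<r$, it declares the phase from $g^j$ to $g^{j+1}$ to be a single step, or names the only agent that moves in it and the value of the phase. We require $m(\sigma_1\cdots\sigma_n)^N\in W$, where $m$ is the product of $h(\ell(g^0))$ and the values of the phases. There are finitely many plans, and they can be listed.

Agent $i$ \emph{follows} a plan if its word can be cut into factors $v_0,\dots,v_{r-1},z_1,z_2,\dots$, consecutive ones overlapping in one letter, such that:
\begin{itemize}
\item if phase $j$ is assigned to $i$, then $v_j$ leads from $g^j_i$ to $g^{j+1}_i$ and has the declared value when the other agents are frozen at $g^j$;
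\item otherwise, $v_j$ is stutter-equivalent to $g^j_ig^{j+1}_i$;
\item each $z_j$ leads from $g_i$ to $g_i$ and has value $\sigma_i$ when the others are frozen at $g$.
\end{itemize}
This is a local goal, so a plan defines a box. We have shown that every violation lies in such a box, and hence so does every word of $\Bad(\varphi)$.

Conversely, suppose that all agents follow a plan. Schedule the $r$ phases, then the factors $z_1$ of agents $1,\dots,n$ in turn, then their factors $z_2$, and so on. Infinitely many prefixes have value $m(\sigma_1\cdots\sigma_n)^N\in W$, so this rescheduling violates $\varphi$ by Lemma~\ref{l:limit}. Thus $\Bad(\varphi)$ is the union of the boxes of all plans.

If $\gamma$ is definable in \LTLX, then $W$ is star-free and $\Mon$ is aperiodic. Dropping the last letter of each factor puts each local goal in the form $UY^\omega$, with $U,Y$ star-free and $YY\subseteq Y$. Such languages are first-order definable, hence LTL-definable~\cite{Thomas}. Being stutter-invariant, they are definable in \LTLX~\cite{PW}. All these translations are effective.\qed
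\end{proof}

%=====================================================================
\section{Undecidability for Objectives with Gates}\label{s:wild}
%=====================================================================

We must encode computations using only a state predicate, since the agents cannot communicate and the temporal form of the objective is prescribed. We first reduce to a geometric condition, and then express that condition by an arbitrary gate.

\subsection{Rounds and Corridors}

Fix a deterministic two-counter machine in which every step changes exactly one counter by one, depending on the control state and the zero tests. It starts with counters $(\nu,0)$. We choose it so that the sets of accepted and of rejected inputs $\nu$ are recursively inseparable~\cite{Minsky}.

A \emph{position} is a pair $p\in\mathbb N^2$. Its \emph{type} consists of $p\bmod3$ and the outcomes of the two zero tests. A \emph{claim} consists of a set of control states and two flags, \emph{last column} and \emph{last row}. For input $\nu$, a claim is \emph{legal} at $p$ if:
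\begin{itemize}
\item it does not contain the rejecting state;
\item when the last-column (last-row) flag is set, none of its states increments the first (second) counter at $p$;
\item when $p=(p_1,0)$ with $p_1<\nu$, the last-column flag is not set;
\item when $p=(\nu,0)$, it contains the initial state.
\end{itemize}

In a \emph{round}, an agent shows a start letter $\vdash$ and then the type of $(0,0)$. At each position it chooses a legal claim. That choice leaves its module the following nondeterministic options. It can end the round by showing a \emph{report}, which consists of the current type and claim. It can move right, if $p_2=0$ and the last-column flag is not set. It can move up, if the last-row flag is not set. After a move, it shows the new type. A finite module that plays rounds is computable from $\nu$, and the letters it shows come from a set independent of $\nu$.

Reports made by agent 1 at $p$ and by agent 2 at $p'$ \emph{conflict} if $p-p'\in\{(0,0),(1,0),(0,1)\}$ and one of the following holds:
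\begin{itemize}
\item $p=p'$ and the claims differ;
\item $p-p'=(1,0)$ and the last-row flags differ;
\item $p-p'=(0,1)$ and the last-column flags differ;
\item a state claimed at one of the positions leads in one step to the other position, in a state not claimed there.
\end{itemize}

Three kinds of pairs of letters are \emph{open}. The first is $(\vdash,\vdash)$. The second is a pair of types whose residues differ by an element of $\{0,1\}^2$. The third is a pair of reports whose residues differ by some $d\in\{0,1\}^2$ and which would conflict if $p-p'=d$. A \emph{corridor} is a path through open pairs, in the grid of the two agents' words, that leads from the start letter of a round of agent 1 to its report.

\begin{lemma}\label{l:rounds}
\begin{enumerate}
\item[(a)] If $\nu$ is accepted, the agents have strategies under which rounds have bounded length and there is no corridor, however many rounds they play.
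\item[(b)] If $\nu$ is rejected, then any two strategies for a round admit finite rounds with a corridor from their start letters to their reports.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $b$ bound the counters in the accepting run. At $p$, both agents claim the states in which the run visits $p$. They set the last-column flag iff $p_1=b$, and the last-row flag iff $p_2=b$. These claims are legal and never conflict.

A corridor must begin at $(\vdash,\vdash)$ and proceed to the two types of $(0,0)$. It then runs through pairs of types until it steps onto two reports. In one step, each coordinate of $p-p'$ changes by at most one. It cannot become $-1$ or $2$, since both have residue $2$. So $p-p'$ stays in $\{0,1\}^2$, and the final reports really conflict. This is impossible.

(b) Each position is reached by a unique walk, so a strategy assigns a claim to every position that it allows. Suppose that no two reports conflict. By induction along the walks, both agents reach the same positions and make the same claims. The last-column flag is constant in each column. Adjacent columns agree on the last-row flag wherever both are defined, so they have equal height. The reachable positions therefore form a possibly infinite rectangle, whose last column and last row are exactly the flagged ones.

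The rectangle contains $(\nu,0)$, where the initial state is claimed. By legality and the absence of conflicts, induction along the run shows that every configuration lies in the rectangle and is claimed. This includes the rejecting configuration, contrary to legality.

So there are conflicting reports at some $p$ and $p'$. Let the rounds end there. We obtain a corridor by moving both agents together, except for the one additional move of agent 1 when $p\ne p'$.\qed
\end{proof}

\subsection{Expressing Corridors by a Gate}

Fix a pattern with variants $V$, and $u,\bar u\in V$. Build a word $\alpha$ from $u$ block by block. A block $a$ contributes $aa$. A block $a[c]b$ contributes $aa\,cc\,bb$ if $u$ keeps $c$, and $aa\,ab\,bb$ if it omits $c$. Build $\beta$ from $\bar u$ in the same way. Both words have the same even length $m$, and we index them from $0$.

We \emph{expand} rounds by showing $(\delta,0),\dots,(\delta,2m-1)$ in place of each letter $\delta$. Put
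\[
\ell\big((\delta,i),(\delta',j)\big)=
\begin{cases}
\alpha[(i+j)\bmod m]&\text{if $(\delta,\delta')$ is open,}\\
\beta[(i+j)\bmod m]&\text{otherwise.}
\end{cases}
\]
The grid of two finite expanded rounds is $[0,L_1]\times[0,L_2]$. It consists of square \emph{cells} of side $2m$, one for each pair of original letters. \emph{Layer} $t$ is the set of points $(i,j)$ with $tm\le i+j<(t+1)m$.

\begin{lemma}\label{l:layers}
The following hold up to stuttering.
\begin{enumerate}
\item[(a)] Every path from $(0,0)$ to $(L_1,L_2)$ reads a variant in each layer.
\item[(b)] If a corridor joins the first and last cells, some such path reads a word of $u^+$.
\item[(c)] If there is no corridor, every path from $(0,0)$ to a point $(L_1,j)$ reads $\bar u$ in some layer.
\end{enumerate}
\end{lemma}
\begin{proof}
A step increases $i+j$ by one or two, so a path meets each pair of sums $\{2r,2r+1\}$ that it passes. Also $L_1+L_2\equiv m-2\pmod m$, so the last layer has all its pairs. In the middle pair of a block $a[c]b$, the first label is $a$ or $c$, and the second is $c$ or $b$. Hence the block is always read as $ab$ or $acb$. This proves (a). It also shows that a layer crossed within open cells reads $u$, and one crossed outside them reads $\bar u$.

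For (b), go to the upper right corner of each cell of the corridor, and step from there into the next cell.

For (c), consider the layers $t$ with $(t+1)m-1\le L_1+j$. Suppose that in each of them the path has a point in an open cell, and choose one. The first chosen point lies in the first cell. Consecutive chosen points differ by less than $2m$ in each coordinate, so their cells are equal or one step apart. The last differs by less than $2m$ from $(L_1,j)$, so it lies in the last column of cells. We have found a corridor, a contradiction.\qed
\end{proof}

\begin{proposition}\label{p:wild}
Every objective with a gate is wild.
\end{proposition}
\begin{proof}
Let $x,y,u,\bar u$ come from a gate. Each agent shows $|x|$ numbered prefix letters, plays one expanded round, shows $|y|$ numbered suffix letters that remember its report, and then stays in its last state. Number the letters so that the rounds occupy $[0,L_1]$ and $[0,L_2]$. Label $(i,j)$ as follows:
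\begin{itemize}
\item by $x[\,|x|+\max(i,j)\,]$, if $\max(i,j)<0$;
\item by $y[\,\min(i-L_1,j-L_2)-1\,]$, if this minimum is positive;
\item by the label of the nearest point of $[0,L_1]\times[0,L_2]$, otherwise.
\end{itemize}
The label depends only on the two letters shown. So we have one instance $\varphi$, independent of $\nu$. Up to stuttering, its complete paths read exactly the words $xvy$, where $v$ is read by a path from $(0,0)$ to $(L_1,L_2)$.

Let $\nu$ be accepted, and use the strategies of Lemma~\ref{l:rounds}(a). Up to stuttering, each agent shows one of finitely many eventually constant words. Let $\psi_i$ be the \LTLX{} formula saying so. By Lemma~\ref{l:layers}(a) and (c), every rescheduling of two such words reads an element of $xV^*\bar uV^*y$ and then repeats its last letter. Hence $\psi_1\wedge\psi_2\subseteq\varphi$, and $\coop{1,2}\varphi$ is provable with trivial assumptions.

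Let $\nu$ be rejected. By Lemmas~\ref{l:rounds}(b) and~\ref{l:layers}(b), any strategies admit a trace that reads an element of $xu^+y$ and then repeats its last letter. So $\coop{1,2}\varphi$ is false.\qed
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

%=====================================================================
\section{Beyond Obligations}\label{s:beyond}
%=====================================================================

\subsection{Objectives with an Idle Letter}

A letter $\iota$ is \emph{idle} for $\gamma$ if membership in $\gamma$ depends only on the finite or infinite word that remains after erasing all occurrences of $\iota$. For example, $\neg p\wedge\neg q$ is idle for $\G(p\to\F q)$. We say that $\gamma$ is \emph{closed under subsequences} if it contains all infinite subsequences of its words. This is an inclusion between $\omega$-regular languages, and so is decidable.

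\begin{theorem}\label{t:idle}
An objective that is closed under subsequences is tame, with bases in \LTLX. An objective that has an idle letter and is not closed under subsequences is wild.
\end{theorem}
\begin{proof}
Let $\gamma$ be closed under subsequences. Write $B(v,A)$ for the set of infinite words that have the finite word $v$ as a subsequence and contain each letter of $A$ infinitely often. Take a violation $w$, its set $A$ of recurring letters, and a prefix $v$ after which only letters of $A$ occur. Every word of $B(v,A)$ has $w$ as a subsequence, and so is a violation. By Higman's lemma~\cite{Higman}, finitely many sets $B(v,A)$ make up the complement of $\gamma$. They can be found by enumeration and equivalence testing.

For one of these sets, choose letters $g^1,\dots,g^r\in\Gamma$ whose labels spell $v$, and a letter $g^a$ with label $a$ for each $a\in A$. Require agent $i$ to show $g^1_i,\dots,g^r_i$ at nondecreasing positions, and to show each $g^a_i$ infinitely often. This is an \LTLX{} box. A word has a rescheduling labeled in $B(v,A)$ iff it lies in one of these finitely many boxes. So $\gamma$ is tame.

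Now let $\iota$ be idle, and let $\gamma$ not be closed under subsequences. The words of $\gamma$ with a marked violating subsequence form a nonempty $\omega$-regular language, so one of them is ultimately periodic. Restore its unmarked letters one at a time, treating all copies of the period together. At some point a violation turns into a word of $\gamma$. Hence there are a letter $c$ and an ultimately periodic word $s$ over $\Sigma\cup\{\Box\}$ such that $s[\Box\mapsto\iota]\notin\gamma$ and $s[\Box\mapsto c]\in\gamma$.

Agent 1 runs along a finite lasso for $s$, always showing its place on the lasso, and plays an unexpanded round at each $\Box$. Agent 2 plays rounds forever. When agent 1 is at a letter of $\Sigma$, that letter is the label. Otherwise the label is $\iota$ for an open pair, and $c$ for any other pair.

If $\nu$ is accepted, use the strategies of Lemma~\ref{l:rounds}(a), and take the stutter closures of the resulting behaviors as local goals. They are definable in \LTLX, since rounds have bounded length and marked beginnings. There is no corridor, so under any scheduling each $\Box$ becomes a finite word over $\{\iota,c\}$ that contains $c$. By idleness and stutter invariance, the result is in $\gamma$.

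If $\nu$ is rejected, apply Lemma~\ref{l:rounds}(b) at each $\Box$ to the strategies as they continue from the current histories. Agent 2 waits at $\vdash$ between corridors, and runs freely once no $\Box$ remains. Each $\Box$ becomes a word of $\iota^+$, so the trace is a violation.\qed
\end{proof}

\subsection{No Effective Classification in General}

The two classes directly above the obligations are the \emph{recurrence} properties, recognized by deterministic B\"uchi automata, and their complements, the \emph{persistence} properties~\cite{MP}. For these, tameness can depend on whether a loop can be contracted by flips.

\begin{theorem}\label{t:limit}
There is a computable family of \LTLX{} persistence objectives in which every member is tame or wild, and it is undecidable which. The same holds for recurrence objectives.
\end{theorem}
\begin{proof}
There is a finitely presented torsion-free group with undecidable word problem~\cite{CM}. It is the fundamental group of a finite connected simplicial complex. After barycentric subdivision, the simplices are exactly the cliques of a graph $\Delta$. Fix a base vertex $b$. Represent a given group element $w$ by a closed walk $w_0,\dots,w_d$ in $\Delta$, with repetitions allowed, where $d\ge3$ and $w_0=w_1=w_d=b$.

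The alphabet $\Sigma$ consists of a \emph{ring} $\{c_0,\dots,c_{d-1},z\}$, the vertices of $\Delta$, and $Y=\{y_0,y_1,y_2\}$. Define $\rho:\Sigma\to\Delta$ to be the identity on $\Delta$, with $\rho(c_r)=w_r$ and $\rho(z)=\rho(y_j)=b$. Let $H$ be the directed graph on $\Sigma$ with all self-loops and the following edges:
\begin{itemize}
\item $c_r\to c_{(r+1)\bmod d}$ and $c_0\to z\to c_1$;
\item $a\to\rho(a')$, whenever $a\to a'$ is an edge or self-loop within the ring;
\item the edges of $\Delta$, in both directions;
\item $b\to y_0$ and $y_0\to y_1\to y_2\to y_0$.
\end{itemize}
We call the three edges of the last cycle \emph{turns}. Let $\mathit{walk}$ be the safety formula saying that the word is a walk in $H$, and let $\theta=\G\F y_0\wedge\G\F y_1$. Put
\[
\gamma_1=\mathit{walk}\wedge(\F z\vee\neg\theta),\qquad
\gamma_2=\mathit{walk}\wedge\F z\wedge\theta .
\]
The first is a persistence objective and the second a recurrence objective. We show that both are tame if $w\ne1$, and both are wild if $w=1$.

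\para{The case $w\neq1$.}
Fix $\ell$. Call a word \emph{flat} if every step in its grid is labeled by an edge of $H$. The other words form a finite union of boxes, and they belong to $\Bad$ for both objectives.

In a flat grid, a flip exchanges labels $aa'a''$ and $aa''$, where all three pairs are edges of $H$. This preserves the number of turns, because $y_j\to y_{j+2}$ is not an edge and $Y$ is entered only at $y_0$. It also preserves the homotopy class of the $\rho$-image, because $\rho(a),\rho(a'),\rho(a'')$ form a clique. By Lemma~\ref{l:flips}, both quantities depend only on the ends of a path.

A \emph{loop} of agent $j$ is a path in which only $j$ moves, and at whose ends $j$ shows the same letter. Translate a loop along a path of the other agents. The two copies of that path, at the two ends of the loop, carry the same labels. Hence:
\begin{quote}
$(*)$ A loop and its translate have equally many turns, and their $\rho$-images are freely homotopic.
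\end{quote}

Since turns depend only on endpoints, either all reschedulings of a flat word have infinitely many turns or none has. In the first case call the word \emph{turning}. Some rescheduling consists of loops from some point on. By $(*)$, a flat word is therefore turning iff one of the coordinate axes of its grid has infinitely many turns. This condition is a finite union of boxes.

Flat words that are not turning lie outside $\Bad(\gamma_1[\ell])$ and inside $\Bad(\gamma_2[\ell])$. A flat turning word lies in either set iff it has a rescheduling without $z$. We claim that this holds iff some path without $z$, with at most $(n+1)|\Gamma|$ phases, leads from the origin to a point labeled outside the ring. Listing the letters at the ends of the phases shows that the latter condition is a finite union of boxes. So the claim implies tameness.

No edge enters the ring from outside. This gives one direction of the claim, and shows that the points labeled in the ring form a downward closed set. For the other direction, say that axis 1 has infinitely many turns. No edge leaves $Y$, so all points with a large first coordinate are labeled in $Y$. A loop of an agent $j\ne1$ within the ring can be translated there, so its $\rho$-image is contractible by $(*)$. But the image of a nonconstant closed walk in the ring is conjugate to $w^t$ for some $t\ge1$, and $w^t\ne1$. Hence every such loop has a constant label.

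Take a rescheduling without $z$. Its part in the ring is finite. Cut this part greedily: from the current point, go to its last point at which agents $2,\dots,n$ show the same letters, and then take one step. This gives at most $|\Gamma|$ pieces, each followed by one step. The subgrid between the ends of a piece is labeled in the ring, and its lines in directions $j\ne1$ are loops. So its labels depend only on the first coordinate, and all of them occur on the piece. Straightening each piece thus introduces no $z$, which proves the claim.

\para{The case $w=1$.}
Use the labeling of Lemma~\ref{l:layers} for the pattern $c_0[z]c_1\,c_2\cdots c_{d-1}$, followed by additional copies of $c_{d-1}$. Let $u$ omit $z$, and let $\bar u$ keep it. Then $\rho(\alpha)=\rho(\beta)$ is a contractible closed walk $f_0:\mathbb Z_m\to\Delta$.

With enough additional copies, there are closed walks $f_1,\dots,f_r:\mathbb Z_m\to\Delta$, each obtained from the previous one by moving one entry to an adjacent vertex, such that $f_r$ is constantly $b$. Indeed, a contraction is a finite sequence of insertions and deletions of a vertex that forms a clique with its two neighbors on the walk. A deletion is performed as $aa'a''\mapsto aaa''$, and an insertion as the reverse. Spare repetitions are transported by $aaa'\leftrightarrow aa'a'$. Note that $f_s(j)$ is equal or adjacent to both $f_{s+1}(j)$ and $f_{s+1}(j+1)$.

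Both agents play one expanded round, after which agent 2 stops. Agent 1 goes on to show new letters $0,\dots,r$, and then cycles through $y_0,y_1,y_2$ forever. When agent 1 shows $s\in\{0,\dots,r\}$ and agent 2 shows $(\delta,j)$, the label is $f_s((j-1)\bmod m)$. When agent 1 shows a letter of $Y$, that letter is the label.

The first new column is the $\rho$-image of column $L_1$. Together with Lemma~\ref{l:layers}(a) and the adjacencies above, this shows that the grid is flat whenever both rounds are finite. All its reschedulings satisfy $\theta$, so each satisfies $\gamma_1$, and likewise $\gamma_2$, exactly when it contains $z$.

If $\nu$ is accepted, the strategies of Lemma~\ref{l:rounds}(a) force $z$ by Lemma~\ref{l:layers}(c). Up to stuttering, each agent then has finitely many behaviors, all definable in \LTLX, and these give the local goals. If $\nu$ is rejected, Lemmas~\ref{l:rounds}(b) and~\ref{l:layers}(b) give a trace with finite rounds and without $z$ against any strategies. So both objectives are wild.\qed
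\end{proof}

%=====================================================================
\section{Nested Operators and Case Study}\label{s:case}
%=====================================================================

\subsection{Nested Strategic Operators}

A strategic subformula defines a predicate on global states, with histories starting afresh at the state of evaluation. Since our results allow arbitrary such predicates, they can be applied recursively.

\begin{corollary}
Let every strategic subformula of an $\mathrm{ATL}^*$ state formula $\Phi$ have the form $\coop{C}\gamma(\Phi_1,\dots,\Phi_r)$, where the $\Phi_j$ are state formulas and $\gamma\in\LTLX$ is an obligation without a gate or is closed under subsequences. Then one can compute a Boolean combination of formulas, each evaluated in a single module, that is equivalent to $\Phi$ in all input-free systems over the given variables. For a wild $\gamma$, some formula $\coop{1,2}\gamma[\ell]$ has no such equivalent.
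\end{corollary}
\begin{proof}
We use induction on $\Phi$. Atoms and Boolean connectives are immediate. If the $\Phi_j$ are Boolean combinations of single-module formulas, regard the truth values of those formulas as additional state variables. Then $\gamma(\Phi_1,\dots,\Phi_r)$ is an instance of $\gamma$. By Proposition~\ref{p:conseq}, the strategic formula holds iff some member $\bigwedge_i\psi_i$ of the basis satisfies $M_i\models\coop{C\cap\{i\}}\psi_i$ for all $i$.

Single-module formulas can be checked bottom-up by Lemma~\ref{l:single}. So an equivalent of this kind for the instance that witnesses wildness would make its truth decidable.\qed
\end{proof}

\subsection{Standard Objectives}

Table~\ref{tab} applies the criteria to common objectives. All entries follow from Theorem~\ref{t:idle}, except for the cyclic signal, which needs Theorem~\ref{t:main}. The boundary differs from the one between safety and liveness: weak until is a wild safety objective, whereas $\F\G p$ is tame.

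\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
\textbf{Tame} & \textbf{Wild}\\
\midrule
$\G p$ & $\F p$\\
$\F\G p$ & $\G\F p$\\
$\G(p\to\G q)$ & $\G(p\to\F q)$\\
$(p\U q)\wedge\G(q\to\G q)$ & $p\U q$, and $(p\U q)\vee\G p$\\
the cyclic signal of Example~\ref{e:gates} & $\G\F p\to\G\F q$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Classification of some objectives.}\label{tab}
\end{table}

The robot experiments of~\cite{MJK} use instances of $\F\G p$ and of $p\U q$, both decomposed by hand. For the first, the search through all decompositions can be automated. The second says that all robots keep their energy until a package is delivered, and its template is wild. However, if deliveries are never undone, adding the conjunct $\G(q\to\G q)$ does not change what is true in the model, and it makes the template tame.

\begin{remark}[Scope]
The classification concerns all instances of an objective together. A particular instance of a wild objective can still have a basis, for example when all its atoms belong to one agent. For tame objectives and communicating agents, we decide provability by $\mathbf{R_k}$, which may be weaker than truth. We have not tried to optimize the size of the bases.
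\end{remark}

%=====================================================================
\section{Conclusions}\label{s:concl}
%=====================================================================

We have determined when the decomposition step of assume-guarantee reasoning about strategic ability can be automated for all instances of an objective, provided that the objective is an obligation or has an idle letter. In both classes, either finitely many computable decompositions suffice, or the search for a proof is undecidable already for two non-communicating agents. The criteria are decidable, and no decidable criterion covers all recurrence or all persistence objectives.

Two questions remain open. Theorem~\ref{t:limit} rules out an effective classification, but we do not know whether every objective is tame or wild. We also do not know how large a smallest basis can be, or whether the members relevant to a given system can be generated without constructing the others.

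\end{document}
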